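# The least working set size for deterministic fixed-tolerance rules in exact box-constrained decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decomposition methods that minimize a smooth, possibly nonconvex function of $n$ variables over a bounded box by solving subproblems exactly. The $\epsilon$-MVD rule of Cassioli and Sciandrone makes every limit point stationary while reading the distances to the bounds only up to a fixed tolerance $\epsilon$, but it may prescribe large working sets. We prove that every deterministic rule with this limitation needs working sets of $\lfloor n/2\rfloor$ variables to give the same guarantee, even if it remembers the function values and all derivatives at all iterates. The bound is exact: the unmodified maximum violation rule with $\lfloor n/2\rfloor$ variables has only stationary limit points for every continuously differentiable objective. Finally, if a rule in this class prescribes $m\le (n-5)/2$ variables, two badly chosen additional variables per iteration can make all limit points nonstationary.

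**Keywords** Decomposition methods · Working set selection · Maximum violation rule · Lower bounds

## 1 Introduction

The subject of this paper is the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal F=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1}$$

where $n\ge2$, the bounds $l<u$ are finite, and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. Decomposition replaces (1) by a sequence of smaller problems. We ask how small these can be when the variables are selected by means of derivatives and an estimate of the active constraints.

### 1.1 Exact decomposition scheme

Let $N=\{1,\dots,n\}$ and $S(x,W)=\{z\in\mathcal F: z_i=x_i\text{ for all }i\notin W\}$.

> **Data.** $x^0\in\mathcal F$.
>
> **For** $k=0,1,\dots$ select $W^k\subseteq N$ and compute
> $$x^{k+1}\in\arg\min\{f(z):z\in S(x^k,W^k)\}.\tag{2}$$

Convergence will always mean that every limit point of $\{x^k\}$ is stationary. Without convexity, alternation between two blocks converges [4], whereas Powell's example [11] shows that cycling through three blocks need not. The Gauss–Southwell rule, which is based on the projected gradient, converges with one variable per iteration (see [13] and [2, Proposition 4]).

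The maximum violation decomposition (MVD) rule comes from support vector machine training [5]. It selects the $m$ components of the reduced gradient that are largest in absolute value. Lin [7] proved convergence for quadratic problems with strictly convex subproblems, and Palagi and Sciandrone [10] replaced strict convexity by a proximal term. The known weakness of the rule is that a variable very close to a bound may have a large derivative and still yield almost no decrease [9,12]. For convex problems and single-variable updates, Karimireddy et al. [6] obtained convergence rates by showing that such steps cannot be too frequent.

The closest earlier work is that of Cassioli and Sciandrone [2]. Their $\epsilon$-MVD rule tests which variables are within $\epsilon$ of a bound, and enlarges the working set when the most violating variable is nearly blocked. It converges without convexity, whatever other variables the user adds. However, the size of the compulsory set is not controlled. If all the variables lie in $(l_i,l_i+\epsilon)$ and the gradient is nonnegative, every variable with a positive derivative must be selected. Their analysis leaves open whether a better rule of the same kind could keep the subproblems small, and whether MVD needs to be modified at all.

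We answer both questions. An *$\epsilon$-rule*, defined in Sect. 2, is a deterministic rule that knows the function value and all derivatives at all iterates so far. It also knows the iterates themselves, except that it cannot tell apart distances to a bound that lie in $(0,\epsilon)$. For scheme (2) we prove the following.

- Every $\epsilon$-rule that uses fewer than $\lfloor n/2\rfloor$ variables per iteration produces a nonstationary limit point on some $C^\infty$ problem (Proposition 3).
- MVD with $\lfloor n/2\rfloor$ variables, and with any additional ones, converges on every problem (1) (Proposition 5). For even $n$ this is essentially the two-block argument of [4]. For odd $n$, two consecutive working sets need not cover $N$, and a different argument is required.
- If an $\epsilon$-rule prescribes $m\le(n-5)/2$ variables and the user may add two more, then on some $C^\infty$ problem the projected gradient residual can stay bounded away from zero at all iterations (Proposition 6).

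To our knowledge, the earlier negative examples, such as those of [1,9,11], concern particular rules. To treat all $\epsilon$-rules at once we use the resisting oracle method of [8]: the answers given to the rule are fixed first, and a function consistent with them is built afterwards. Smooth interpolation of a prescribed run is also the approach of Bolte and Pauwels [1], in the convex case and with different tools.

## 2 Notation and preliminary results

### On stationarity measures

The room available for descent in the $i$-th variable is

$$\rho_i(x)=\begin{cases}x_i-l_i&\text{if }\nabla_if(x)>0,\\ u_i-x_i&\text{if }\nabla_if(x)<0,\\ 0&\text{otherwise.}\end{cases}$$

The *violation* $v_i(x)$ equals $|\nabla_if(x)|$ if $\rho_i(x)>0$, and is zero otherwise. It is the absolute value of the $i$-th component of the reduced gradient. Writing $[\cdot]^+$ for the projection onto $\mathcal F$, we also set

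$$R_i(x)=\min\{|\nabla_if(x)|,\rho_i(x)\}=\big|x_i-[x-\nabla f(x)]^+_i\big|,\qquad R(x)=\max_iR_i(x).$$

Each $R_i$ is continuous and satisfies $R_i\le v_i$. A point $x\in\mathcal F$ is stationary if and only if $R(x)=0$.

Along any sequence generated by (2), $f(x^k)$ decreases to a limit $f^*$, and $f=f^*$ at all limit points. The following facts are standard.

**Proposition 1** *Let $\{x^k\}$ be generated by (2). Then $v_i(x^{k+1})=0$ for all $i\in W^k$, and*

$$\omega_k:=\max_{i\in W^k}R_i(x^k)\to0,$$

*where an empty maximum is zero.*

*Proof* The first assertion is the optimality condition of (2). If the second fails, there are an index $i$ and a subsequence along which $i\in W^k$ and $x^k\to p$, with $R_i(p)>0$. Replacing $x_i^k$ by any $t\in[l_i,u_i]$ gives a value of $f$ at least $f(x^{k+1})\ge f(p)$. Passing to the limit, $p$ minimizes $f$ on $S(p,\{i\})$. Hence $R_i(p)=0$, a contradiction. □

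### On rules with a fixed tolerance

Fix $\epsilon$ with $0<2\epsilon\le\min_i(u_i-l_i)$. The *reading* of $x_i$ is the symbol "low" if $l_i<x_i<l_i+\epsilon$, the symbol "high" if $u_i-\epsilon<x_i<u_i$, and the number $x_i$ otherwise. For $f\in C^\infty$, the *record* at $x$ consists of the $n$ readings, the value $f(x)$, and the partial derivatives of all orders of $f$ at $x$.

**Definition 1** An *$\epsilon$-rule of size $m$* is any map that assigns to a finite list of records (those at $x^0,\dots,x^k$) and of past working sets $W^0,\dots,W^{k-1}$ a set $C^k\subseteq N$ with $|C^k|\le m$.

No continuity or computability is required. The class contains all predetermined orders. It also contains MVD and $\epsilon$-MVD, with ties broken by index or in any other way determined by the records. More generally, a deterministic rule that uses values and derivatives at the iterates, and compares the variables with finitely many fixed thresholds, is an $\epsilon$-rule for small $\epsilon$.

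For $M>0$, the substitution $x=l+(\epsilon/M)z$ turns an $\epsilon$-rule into an $M$-rule on a box with lower bounds zero. We use this normalization in the two lower bounds.

### On smooth functions with prescribed subproblem solutions

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Put

$$X(z)=\prod_{i=1}^n\chi(z_i),\qquad \varphi(t)=t\chi(t),\qquad\psi(t)=1-\chi(t)(1-t^2).$$

Then $|\varphi|\le1/4$ and $\min\{t^2,1\}\le\psi(t)\le1$. Near zero we have $\varphi(t)=t$ and $\psi(t)=t^2$. For $|t|\ge1/4$ we have $\varphi(t)=0$ and $\psi(t)=1$. For $r=0,1,\dots$ let

$$\delta_r=2^{-r-4},\qquad\alpha_r=(3n)^{-r^2},\qquad\sigma_r=\frac{\alpha_r}{256\,n}\le\delta_r .$$

Both counterexamples are assembled from data of the following kind.

**Assumption 1** We are given

(a) a finite set $P\subset\mathbb Z^n$ and vectors $g(p)\in\mathbb R^n$, $p\in\mathbb Z^n$, with $g(p)=0$ for $p\notin P$;

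(b) for each $r\ge0$, an index $j_r\in N$, an integer $c_r$, and a function $E_r\in C^\infty(\mathbb R^n)$ with $1\le E_r\le3n$, whose derivatives of each order are bounded on $\mathbb R^n$ uniformly in $r$.

Define

$$h(z)=\sum_{p\in P}X(z-p)\,g(p)^T(z-p).\tag{3}$$

The terms have disjoint supports, and $h(z)=g(p)^T(z-p)$ whenever $p\in\mathbb Z^n$ and $\|z-p\|_\infty\le1/8$. We call $x\in\mathcal F$ an *$r$-point with site $p\in\mathbb Z^n$* if

$$\|x-p\|_\infty\le\delta_r\qquad\text{and}\qquad x_{j_r}=c_r+\delta_r .$$

For such a point, and for any $p'\in\mathbb Z^n$,

$$z\in S(x,W)\ \text{ and }\ X(z-p')\ne0\quad\Longrightarrow\quad p'_i=p_i\ \text{ for all } i\notin W.\tag{4}$$

The next result is proved in the Appendix.

**Proposition 2** *Under Assumption 1 there is $f\in C^\infty(\mathbb R^n)$ such that, for every $r$ and every $r$-point $x$ with site $p$:*

(i) *$f(z)=g(p)^T(z-p)+\alpha_rE_r(z)$ for all $z$ near $x$;*

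(ii) *$x$ is the unique minimizer of $f$ on $S(x,W)$ for every $W\subseteq N$ such that*

- (A) *$j_r\notin W$, and $g_i(p)=0$ for all $i\in W$;*
- (B) *$h(x)<\alpha_r/256$, and $h\ge0$ on $S(x,W)$;*
- (C) *$E_r(z)\ge E_r(x)+\min\{\|z-x\|_\infty^2,1/256\}$ for all $z\in S(x,W)$.*

## 3 A lower bound on the size of the working set

In the construction below, the rule is shown, from time to time, at least $m+2$ variables with the same large derivative. Two of them have room to decrease. The others are almost at their lower bounds, and the readings do not reveal which are which. Since the rule is deterministic, we can simulate it and give the room to the two variables that it selects last. Between these occasions, small derivatives force the rule to select every variable, which lets us move the variables to new positions.

**Proposition 3** *Let $n\ge2m+2$. For every $\epsilon$-rule of size $m$ there are $f\in C^\infty(\mathbb R^n)$ and $x^0\in\mathcal F$ such that, with $W^k=C^k$, every subproblem (2) of the run has a unique solution and $\{x^k\}$ has a nonstationary limit point.*

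*Proof* We normalize so that $l=0$ and $\epsilon=4$.

*Step 1: simulation of the rule.* A *state* is a pair $(r,U)$, where $r\ge0$ is an integer called the *stage* and $U$ is a proper subset of $N$. Congruences below are modulo $3$. The state is *steep* if $r\equiv2$ and $|U|\le m$. Let $s(r,U)=1$ for steep states and $s(r,U)=0$ otherwise, and define

$$Q_{r,U}(d)=\alpha_r\Big(1+\sum_{i\in U}d_i^2+\sum_{i\notin U}(1+d_i)\Big)+s(r,U)\Big((n-|U|-2)\sigma_r+\sum_{i\notin U}d_i\Big).\tag{5}$$

Start from $(0,\emptyset)$. In state $(r,U)$, give the rule the record in which all readings are "low" and the value and derivatives are those of $Q_{r,U}$ at $d=0$. If the rule answers $W$, the next state is

$$(r,U\cup W)\ \text{ if }U\cup W\ne N,\qquad(r+1,W)\ \text{ if }U\cup W=N.\tag{6}$$

This defines an infinite sequence of states and working sets without reference to any objective function.

For each stage $r$, list the indices in the order in which they enter $U$ during that stage. Those present in its first state come first, those that never enter come last, and ties are broken arbitrarily. If the stage is never reached, use any order. Let $j_r$ be the last index and $j'_r$ the one before it. Every set $U$ visited in stage $r$ is a proper initial segment of the list, so

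$$j_r\notin U,\qquad\text{and}\qquad j'_r\notin U\ \text{ unless }|U|=n-1.\tag{7}$$

*Step 2: the points.* Define $y^r\in(0,4)^n$ as follows:

- if $r\equiv0$, all components equal $2+\delta_r$;
- if $r\equiv1$, all components equal $3+\delta_r$;
- if $r\equiv2$, then $y^r_{j_r}=1+\delta_r$, $y^r_{j'_r}=1-\delta_r$, and all other components equal $\sigma_r$.

Let $c_r=2,3,1$ in these three cases, respectively. To a visited state we associate the point

$$x(r,U)_i=\begin{cases}y_i^{r+1}&\text{if } i\in U,\\ y_i^r&\text{if } i\notin U.\end{cases}$$

By (7) it is an $r$-point, and all its readings are "low". Both transitions in (6) change only components in $W$. For the second transition this holds because $i\notin W$ implies $i\in U$, so that the $i$-th component equals $y_i^{r+1}$ before and after.

*Step 3: the function.* Let $P$ consist of the points of $\{0,1,2\}^n$ with exactly two components equal to $1$ and at most $m$ components equal to $2$. For $p\in P$ set $g_i(p)=0$ if $p_i=2$, and $g_i(p)=1$ otherwise. Let

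$$E_r(z)=1+\sum_{i=1}^n\big[\psi(z_i-y_i^{r+1})+\varphi(z_i-y_i^r)\big].\tag{8}$$

Since $|y_i^{r+1}-y_i^r|\ge7/8$, the $\psi$-term equals $1$ wherever the $\varphi$-term is nonzero. Hence the $i$-th bracket vanishes at $z_i=y_i^{r+1}$, and always lies between $\min\{(z_i-y_i^{r+1})^2,3/4\}$ and $5/4$. Assumption 1 therefore holds. Let $f$ be given by Proposition 2.

Let $x=x(r,U)$ correspond to a visited state, and let $p$ be its site. If $r\equiv0$, no component of $p$ equals $1$. If $r\equiv1$, then $p_{j_r}=3$. If $r\equiv2$, the components equal to $2$ are exactly those in $U$. Together with (7), this shows that $p\in P$ if and only if the state is steep. In that case $g(p)$ is the indicator vector of $N\setminus U$, and the offsets $\pm\delta_r$ cancel in $g(p)^T(x-p)$. Thus

$$h(x)=s(r,U)(n-|U|-2)\sigma_r<\alpha_r/256,\tag{9}$$

and Proposition 2(i) gives

$$f(x+d)=Q_{r,U}(d)\quad\text{for all small }d.\tag{10}$$

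*Step 4: the subproblems.* We claim that $x$ is the unique minimizer of $f$ on $S(x,W)$ whenever $W\subseteq U$ and $|W|\le m$. Condition (A) follows from (7) and the form of $g(p)$. Condition (C) follows from the bounds on the brackets in (8). By (9), it remains to show that $h\ge0$ on $S(x,W)$.

Suppose that $z\in S(x,W)$ and $X(z-p')\neq0$ for some $p'\in P$. By (4), $p'$ agrees with $p$ outside $W$. There are four cases.

(I) $r\equiv0$. The $n-|W|>m$ components of $p'$ outside $W$ all equal $2$ or $3$, which is impossible in $P$.

(II) $r\equiv1$. Then $p'_{j_r}=3$, which is impossible.

(III) $r\equiv2$ and $|U|=n-1$. At least $n-1-m\ge m+1$ components of $p'$ equal $2$, which is impossible.

(IV) $r\equiv2$ and $|U|\le n-2$. By (7), $j_r$ and $j'_r$ are outside $U$, and hence outside $W$. They are therefore the two indices at which $p'$ equals $1$, and

$$g(p')^T(z-p')=\delta_r-\delta_r+\sum_{i:\,p'_i=0}z_i\ge0.$$

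So (B) holds, and the claim follows from Proposition 2(ii).

*Step 5: the run.* Start the method from $x^0=x(0,\emptyset)$. Suppose that it has followed the simulation up to $x^k$. By (10), the rule has received the simulated records, so it returns the simulated set $W^k$. The point of the next state lies in $S(x^k,W^k)$, and by (6) the set $U$ of that state contains $W^k$. By Step 4 this point is the unique solution of (2). By induction, the run follows the simulation forever.

If only finitely many stages occur, the state is eventually constant. The iterates then remain at an interior point where $\nabla_{j_r}f\ge\alpha_r>0$, and this point is not stationary.

Otherwise, every stage $r\equiv2$ begins with a state $(r,W)$ with $|W|\le m$, which is steep. Infinitely many of the corresponding iterates have the same site $p\in P$, and they converge to $p$. By (5) their gradients are $(1+\alpha_r)g(p)$, so $\nabla f(p)=g(p)$. For an index with $p_i=1$ we obtain $R_i(p)=1$. □

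## 4 Convergence of the maximum violation rule at the threshold

Throughout this section $m=\lfloor n/2\rfloor$, and $f$ is only assumed to be continuously differentiable.

> **MVD algorithm with $\lfloor n/2\rfloor$ compulsory variables**
>
> **Data.** $x^0\in\mathcal F$.
>
> **For** $k=0,1,\dots$ let $B_k$ consist of $m$ indices with the largest values $v_i(x^k)$, ties being broken arbitrarily. Take any $W^k\supseteq B_k$ and compute $x^{k+1}$ by (2).

The analysis follows the largest violation left out of $B_k$,

$$\gamma_k=\max_{i\notin B_k}v_i(x^k).$$

Suppose that $k\ge1$ and $\gamma_k>0$. Then at least $m+1$ indices have a positive violation at $x^k$, and by Proposition 1 none of them is in $W^{k-1}$. This forces $n=2m+1$ and, for a unique index $i_k$,

$$W^{k-1}=B_{k-1},\qquad N=B_{k-1}\cup B_k\cup\{i_k\}\ \text{ (disjoint union)},\qquad\gamma_k=|\nabla_{i_k}f(x^k)|.\tag{11}$$

Moreover, $i_k$ is the only index outside $B_k$ with a positive violation.

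In Sect. 3 the omitted violation jumped from almost $0$ to about $1$, and this relied on a cancellation between two omitted variables. We now show that such jumps cannot persist when only one variable is omitted. The proof compares the gradients at two minimizers of the same limiting subproblem, as in Danskin's theorem [3].

**Proposition 4** *Suppose that $x^{k-1}\to q$ and $\gamma_k\to\gamma>0$ along an infinite set $K$. Then there are an index $i$ and an infinite set $K'\subseteq K$ such that, for all $k\in K'$,*

$$\gamma_{k-1}>0,\qquad i_{k-1}=i,\qquad\nabla_if(q)\,(x_i^{k-1}-q_i)>0,\tag{12}$$

*and $\gamma_{k-1}\to|\nabla_if(q)|\ge\gamma$ along $K'$.*

*Proof* After refining $K$, we may assume that $x^k\to p$ and that (11) holds with fixed $A=B_{k-1}$, $B=B_k$ and $j=i_k$. Let $d^k$ equal $x^k-p$ outside $A$ and zero on $A$. The points $x^{k-1}$ and $x^k$ agree outside $A$. Hence so do $q$ and $p$, and $d^k$ equals $x^{k-1}-q$ outside $A$.

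For $i\in B$ we have $|\nabla_if(x^k)|\ge\gamma_k$ and $\rho_i(x^k)>0$, while $\rho_i(x^k)\to0$ by Proposition 1. Thus $p_i$ is the bound towards which $-\nabla_if(p)$ points, and for large $k\in K$

$$\nabla_if(p)\,d_i^k\ge\gamma|d_i^k|>0\qquad\text{for all } i\in B.\tag{13}$$

In particular $d^k\ne0$. We write $o_k$ for any quantity that is $o(\|d^k\|_1)$ along $K$. The expansions below follow from the mean value theorem and the continuity of $\nabla f$.

The points $p+d^k$ and $q+d^k$ belong to $S(x^{k-1},A)$, on which $x^k$ is a minimizer. Since $f(p)=f(q)=f^*$,

$$f(x^k)-f^*\le\nabla f(p)^Td^k+o_k,\tag{14}$$

$$f(x^k)-f^*\le\nabla f(q)^Td^k+o_k.\tag{15}$$

Replacing $x_i^k$ by $p_i$ for all $i\in B$ gives a point of $S(x^k,W^k)$, where $f\ge f^*$. Therefore

$$f(x^k)-f^*\ge\sum_{i\in B}\nabla_if(p)\,d_i^k+o_k.\tag{16}$$

Finally, fix $k\in K$. For every $t\in K$, the point $x^k-d^k+d^t$ belongs to $S(x^{t-1},A)$, where $f\ge f^*$. Letting $t\to\infty$ gives $f(x^k-d^k)\ge f^*$, and hence

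$$f(x^k)-f^*\ge\nabla f(p)^Td^k+o_k.\tag{17}$$

By (14) and (16), the negative part of $\nabla_jf(p)d_j^k$ is $o_k$. Since $|\nabla_jf(p)|=\gamma$, it follows that $\nabla_jf(p)d_j^k=\gamma|d_j^k|+o_k$. Combining this with (15), (17) and (13), we get

$$\nabla f(q)^Td^k\ge\nabla f(p)^Td^k+o_k\ge(\gamma-o(1))\|d^k\|_1.$$

Consequently there are an index $i\notin A$ and an infinite set $K'\subseteq K$ along which

$$\nabla_if(q)\,d_i^k\ge(\gamma-o(1))|d_i^k|>0.$$

This gives $|\nabla_if(q)|\ge\gamma$ and the last inequality of (12).

For large $k\in K'$, $\nabla_if(x^{k-1})$ has the sign of $\nabla_if(q)$. Moving $x_i^{k-1}$ towards $q_i$ is then a feasible descent move, so $v_i(x^{k-1})=|\nabla_if(x^{k-1})|>0$. As $i\notin B_{k-1}$, we have $\gamma_{k-1}>0$ and $i=i_{k-1}$. The limit of $\gamma_{k-1}$ follows from (11). □

**Proposition 5** *For every problem (1), every limit point of a sequence generated by the MVD algorithm with $\lfloor n/2\rfloor$ compulsory variables is stationary.*

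*Proof* Suppose that $x^{k-1}\to q$ along an infinite set $K$, and that $R_{\hat\imath}(q)>0$ for some index $\hat\imath$. By Proposition 1, $\hat\imath\notin W^{k-1}$ for large $k\in K$. Hence

$$\gamma_{k-1}\ge R_{\hat\imath}(q)/2\quad\text{and}\quad i_{k-1}=\hat\imath\qquad\text{for large }k\in K.\tag{18}$$

For even $n$ this is already a contradiction, so let $n=2m+1$.

*Step 1: $\limsup_k(\gamma_k-\gamma_{k-1})\le0$.* Otherwise, by compactness, there is a subsequence along which $\gamma_k-\gamma_{k-1}$ exceeds a positive constant and both $x^{k-1}$ and $\gamma_k$ converge. This contradicts the last assertion of Proposition 4. In view of Proposition 1, we conclude that

$$\eta_s:=\sup_{k\ge s}\max\{\omega_k,\gamma_{k+1}-\gamma_k\}\to0\qquad\text{as }s\to\infty.$$

*Step 2: $\liminf_k\gamma_k>0$.* Suppose not. By (18), there are $\kappa>0$ and pairs $s<t$, with $s$ arbitrarily large, such that

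$$\gamma_s\le\kappa,\qquad\gamma_k>\kappa\ \text{ for }s<k\le t,\qquad\gamma_t\ge2\kappa.$$

Take $s$ so large that $\eta_s<\kappa$. Call a component of a point *far* if its distance from both of its bounds exceeds $\eta_s$. For $s<k\le t$ and $i\in B_k$ we have $|\nabla_if(x^k)|>\kappa$ and $R_i(x^k)\le\eta_s$, so $x_i^k$ is not far.

Let $s<k<t$. By (11) at iteration $k+1$, we have $W^k=B_k$, and the components in $B_{k+1}$ are the same in $x^k$ and $x^{k+1}$. Hence the only component of $x^k$ that can be far is the one with index $i_{k+1}$, and it is unchanged in $x^{k+1}$. It follows that all far components of the points $x^k$, $s<k<t$, have the same index and the same value.

These points therefore lie within $\eta_s$, in the maximum norm, of a set of at most $2^{n+1}$ points of $\mathcal F$. Let $\mu$ be a modulus of continuity of $\nabla f$ on $\mathcal F$ in that norm. By (11), the numbers $\gamma_s,\dots,\gamma_t$ lie within $\mu(\eta_s)$ of a set of at most $n2^{n+1}+2$ real numbers.

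On the other hand, $\gamma_k$ increases by at most $\eta_s$ per iteration. Every point of $[\kappa,2\kappa]$ is thus within $\eta_s$ of one of $\gamma_s,\dots,\gamma_t$. This yields

$$\kappa\le2(n2^{n+1}+2)\big(\eta_s+\mu(\eta_s)\big),$$

which is false for large $s$.

*Step 3: conclusion.* By Step 2, we can refine $K$ so that $\gamma_k$ has a positive limit along $K$. Proposition 4 and (18) give an infinite set $K'\subseteq K$ with

$$\nabla_{\hat\imath}f(q)\,(x_{\hat\imath}^{k-1}-q_{\hat\imath})>0\qquad\text{for all }k\in K'.\tag{19}$$

Since $R_{\hat\imath}(q)>0$, the component $q_{\hat\imath}$ can be moved feasibly in the direction $-\nabla_{\hat\imath}f(q)$. By (19) it can also be moved in the opposite direction. Thus $l_{\hat\imath}<q_{\hat\imath}<u_{\hat\imath}$.

By Step 2 and (11), for all large $t$ we have $W^t=B_t$, and every selected component of $x^t$ is within $\omega_t$ of a bound. For large $k\in K'$, the component $x_{\hat\imath}^{k-1}$ is farther than $\eta_{k-1}$ from both bounds. By induction it is never selected from iteration $k-1$ on. Hence $q_{\hat\imath}=x_{\hat\imath}^{k-1}$, which contradicts (19). □

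MVD with ties broken by index is an $\epsilon$-rule for every admissible $\epsilon$. Propositions 3 and 5 therefore give the exact threshold.

**Corollary 1** *Fix a bounded box in dimension $n\ge2$ and a tolerance $\epsilon$ as in Sect. 2. The least size of an $\epsilon$-rule for which (2), with $W^k=C^k$, converges for all $C^\infty$ objectives and all starting points is $\lfloor n/2\rfloor$. MVD with $m$ variables converges for all continuously differentiable objectives and all starting points if and only if $m\ge\lfloor n/2\rfloor$.*

In particular, on a box in three variables, which is the dimension of Powell's example, single-variable MVD always converges. In four variables no $\epsilon$-rule of size one does.

## 5 The effect of two free variables

Proposition 3 provides one nonstationary limit point, and other limit points of the same run may be stationary. The rules in [2] also allow the user to add arbitrary variables. With two such variables per iteration, and a slightly smaller rule, the residual can stay large at every iterate.

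**Proposition 6** *Let $n\ge2m+5$ and $0<\theta<\epsilon$. For every $\epsilon$-rule of size $m$ there are $f\in C^\infty(\mathbb R^n)$, $x^0\in\mathcal F$ and working sets $W^k\supseteq C^k$ with $|W^k|=m+2$, such that every subproblem (2) of the run has a unique solution and*

$$R(x^k)\ge\theta\qquad\text{for all }k\ge0.$$

*In particular, no limit point is stationary.*

*Proof* Choose an integer $M\ge3\cdot4^n+2$ with $\min\{M/\epsilon,(M-1)\epsilon/M\}\ge\theta$. Normalize so that the lower bounds are zero and the tolerance is $M$. It suffices to construct a run in which every iterate has a component equal to $M-1$ with partial derivative $1$. In the original variables, this component has room $(M-1)\epsilon/M$ and derivative $M/\epsilon$.

*Step 1: simulation of the rule.* Take two distinct auxiliary sets $W^{-2},W^{-1}$ of size $m+2$. At iteration $k\ge0$, choose $j_k\in W^{k-2}\setminus W^{k-1}$. Let $a_k$ be an index whose last appearance in $W^{-2},\dots,W^{k-1}$ is earliest, with priority for indices that have never appeared. Since $n>2(m+2)$, we have $a_k\notin W^{k-2}\cup W^{k-1}$. Put

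$$D_k=W^{k-1}\cup\{j_k,a_k\},\qquad Q_k(d)=\alpha_k(2+\|d\|_2^2)+\sum_{i\notin D_k}d_i.$$

Give the rule the record with all readings "low" and with the value and derivatives of $Q_k$ at $0$. When it answers $C^k$, take any set $W^k\supseteq C^k\cup\{j_k,a_k\}$ of size $m+2$.

The sets $W^{k-1}$ and $W^k$ have equal size and differ at $a_k$, so $j_{k+1}$ can be chosen and the process continues. Every index is selected infinitely often. Otherwise, for all large $k$, the index $a_k\in W^k$ would be one of those that are never selected again.

*Step 2: the points.* Encode the triples consisting of a residue modulo $3$ and two subsets of $N$ by distinct integers in $\{1,\dots,M-2\}$. Let $c_t$ be the code of $(t\bmod3,W^{t-1},D_t)$. Given $k\ge0$ and $i\in N$, let $t\ge k$ be the first iteration with $i\in W^t$, and set

$$x_i^k=\begin{cases}c_t+\delta_t&\text{if } i=j_t,\\ M-1&\text{if } i=a_t,\\ \sigma_t&\text{otherwise.}\end{cases}$$

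Then $x^k\in(0,M)^n$ and $x^{k+1}\in S(x^k,W^k)$. Moreover, $x^k$ is a $k$-point, and its site $p^k$ satisfies

$$p^k\le x^k,\qquad p_i^k=0\ \text{ for all }i\in W^k\setminus D_k.\tag{20}$$

The index $j_t$ belongs to $W^{t-2}$ and $W^t$ but not to $W^{t-1}$. Therefore $p^k$ has exactly two components in $\{1,\dots,M-2\}$, namely $c_k$ at index $j_k$ and $c_{k+1}$ at index $j_{k+1}$. The encoded residues tell which of the two is $c_k$. Hence the vector $p^k$ determines $D_k$.

*Step 3: the function.* Let $P=\{p^k:k\ge0\}$, which is a finite set, and let $g(p^k)$ be the indicator vector of $N\setminus D_k$. This is well defined by Step 2. Both $j_k$ and $j_{k+1}$ lie in $D_k$, so

$$0\le h(x^k)\le(n-2)\sigma_k<\alpha_k/256.\tag{21}$$

Set

$$E_k(z)=2-\frac{h(x^k)}{\alpha_k}+\sum_{i=1}^n\psi(z_i-x_i^k).$$

Assumption 1 holds, and the function of Proposition 2 satisfies $f(x^k+d)=Q_k(d)$ for small $d$.

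*Step 4: the subproblems.* We apply Proposition 2(ii) with $r=k+1$, $x=x^{k+1}$ and $W=W^k$. Condition (A) holds because $j_{k+1}\notin W^k$ and $W^k\subseteq D_{k+1}$. Condition (C) follows from $\psi(t)\ge\min\{t^2,1\}$. By (21), it remains to show that $h\ge0$ on $S(x^{k+1},W^k)$.

Let $z$ belong to this set, and suppose that $X(z-p^t)\ne0$. By (4), $p^t$ agrees with $p^{k+1}$ outside $W^k$. By (20), the terms of $g(p^t)^T(z-p^t)$ with $i\notin W^k$ are nonnegative. Furthermore $p^t_{j_{k+1}}=c_{k+1}$, which leaves two cases.

(I) $c_t=c_{k+1}$. Then $W^k=W^{t-1}\subseteq D_t$, so the terms with $i\in W^k$ vanish.

(II) $c_{t+1}=c_{k+1}$. Then $W^k=W^t$. By (20), each $i\in W^k$ has $g_i(p^t)=0$ or $p_i^t=0$, so its term is nonnegative.

Thus (B) holds, and $x^{k+1}$ is the unique solution of (2). By induction, the run started at $x^0$ reproduces the simulation.

Finally, the index $i=a_{k+1}$ lies outside $W^{k-1}\cup W^k$, and this union contains $D_k$. Hence $x_i^k=M-1$ and $\nabla_if(x^k)=1$, as required. □

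The level $\epsilon$ in Proposition 6 cannot be raised. To see this, let $0\le\tau(t)\le t$, and let $W^k$ contain an index that maximizes

$$\min\{|\nabla_if(x^k)|,\ \tau(\rho_i(x^k))\}.$$

This maximum is at most $\omega_k$, so it tends to zero by Proposition 1. Taking $\tau(t)=\epsilon$ for $t\ge\epsilon$, and $\tau(t)=0$ otherwise, gives an $\epsilon$-rule of size one with $\limsup_kR(x^k)\le\epsilon$. Thus, when arbitrary variables may be added, the best bound on $\limsup_kR(x^k)$ that an $\epsilon$-rule of size $m$ can guarantee is exactly $\epsilon$ for $1\le m\le(n-5)/2$. It is $0$ for $m\ge\lfloor n/2\rfloor$.

Both restrictions in Definition 1 are needed for the lower bounds. If $\tau(t)$ rounds each $t>0$ down to a power of two, the maximum above is at least $R(x^k)/2$. One variable therefore suffices once the rule knows the order of magnitude of each distance to a bound. One variable drawn uniformly and independently at each iteration also suffices, almost surely. Indeed, let $\Delta(x)$ be the largest decrease of $f$ obtainable by changing a single variable. The conditional expected decrease at iteration $k$ is at least $\Delta(x^k)/n$, so $\sum_k\Delta(x^k)<\infty$ almost surely, and the continuous function $\Delta$ then vanishes at all limit points.

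Our examples rely on exact global minimization in (2), as prescribed in [2], and make no claim about proximal or inexact subproblems. We also leave open the least size for rules that know the iterates exactly but see only the signs and the ordering of the gradient components.

## Appendix

*Proof of Proposition 2* Define

$$\chi_r(z)=\chi\Big(\frac{z_{j_r}-c_r-\delta_r}{\delta_r}\Big),\qquad w_r=\chi_r\prod_{s<r}(1-\chi_s),\qquad f=h+\sum_{r\ge0}\alpha_rw_rE_r.$$

The function $w_rE_r$ is a product of $r+2$ factors, all but one of which take values in $[0,1]$. By the product rule and Assumption 1(b), each of its partial derivatives of order $\nu$ is bounded by $L_\nu(r+2)^\nu\delta_r^{-\nu}$, with $L_\nu$ independent of $r$. For every $\nu$,

$$\sum_r\alpha_r(r+2)^\nu\delta_r^{-\nu}<\infty.$$

So the series converges uniformly together with all its derivatives, and $f\in C^\infty(\mathbb R^n)$.

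Let $x$ be an $r$-point with site $p$.

(i) Near $x$ we have $\chi_r=1$, and hence $w_s=0$ for all $s>r$. If $s<r$, then $x_{j_s}$ is within $\delta_r\le\delta_s/2$ of an integer, while $c_s+\delta_s$ is at distance $\delta_s$ from $\mathbb Z$. Thus $|x_{j_s}-c_s-\delta_s|\ge\delta_s/2$, and $\chi_s=0$ near $x$. It follows that $f=h+\alpha_rE_r$ near $x$. Since $\|x-p\|_\infty\le1/16$, this proves (i).

(ii) Let $z\in S(x,W)$ with $z\ne x$. As $j_r\notin W$, we have $\chi_r(z)=1$. Therefore $w_s(z)=0$ for $s>r$, and

$$\sum_{s\le r}w_s(z)=1-\prod_{s\le r}(1-\chi_s(z))=1.$$

For $s<r$ we have $\alpha_sE_s\ge\alpha_s\ge3n\alpha_r\ge\alpha_rE_r$. Consequently

$$f(z)\ge h(z)+\alpha_rE_r(z).$$

If $\|z-x\|_\infty\le1/16$, then $\|z-p\|_\infty\le1/8$, and (A) gives $h(z)=h(x)$. By (C), $f(z)>f(x)$. If instead $\|z-x\|_\infty>1/16$, then (B) and (C) give

$$f(z)\ge\alpha_rE_r(x)+\alpha_r/256>\alpha_rE_r(x)+h(x)=f(x).\qquad\square$$
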